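# Classification of Lattice Rates in the Exact Asymptotics of Random Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks at which rates the prefactor of the i.i.d. random coding error probability oscillates. Above the critical rate, the known exact asymptotics contain a periodic factor when a random variable determined by the channel and the rate is lattice. We determine the structure of the set of these *lattice rates* for every discrete memoryless channel. For a fixed input distribution and a nonsingular channel with lattice log-likelihood ratios, the set is the whole interval, countable and dense, or finite, according as a certain rank is one, two, or at least three. When the input distribution is optimized at each rate, the same rule holds piecewise for such channels, with exactly one exception in rank three. In that case, which does occur, the lattice rates are those where the error exponent has rational slope. Every nontrivial Z-channel has a dense set of lattice rates. With infinite alphabets any countable set of slopes is possible. The proofs use unlikely intersections in algebraic tori.

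## I. Introduction

Between the critical rate and the capacity, random codes attain the best possible error exponent [1], and the factor in front of the exponential has long been studied. Dobrushin [2] evaluated it for strongly symmetric channels and observed that it need not converge after its polynomial part is removed. For general discrete memoryless channels (DMCs), upper bounds of the correct polynomial order are due to Altuğ and Wagner [3] and to Scarlett et al. [4]. Matching converses for symmetric channels appear in [5].

Honda [6], [7] obtained the random coding error probability with vanishing relative error. His answer depends on whether a random variable $Z(\eta)$ has a lattice distribution. If it does, the prefactor contains a periodic function whose argument moves with the block length. Unlike the classical lattice condition on log-likelihood ratios, this condition involves the rate $R$, so [7] defines it for a pair $(W,R)$. In [4] and [7] such conditions are hypotheses to be tested one rate at a time. It is known that the rate is irrelevant for strongly symmetric channels [7, Prop. 1], and [6] remarks that most channels are nonlattice apart from special parameters. To our knowledge, the set of rates at which a given channel is lattice has not been studied.

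In this paper we classify that set. For a fixed input distribution it is governed by one integer, the rank of a group of rational functions (Theorem 1). For example, take a binary-input symmetric channel with lattice log-likelihood ratios. Its prefactor oscillates at every rate above the critical rate if these ratios have one magnitude, on a countable dense set if they have two, and at only finitely many rates if they have three or more. Our main result treats input distributions that are optimized at each rate (Theorem 2). Exactly one new behavior appears, in which the prefactor oscillates if and only if the slope of the exponent is rational. This gives a description of the lattice rates of every DMC (Theorem 3). No such description holds for infinite alphabets (Theorem 4).

The main difficulty is that a lattice rate is a rational point on an analytic curve, and such a curve can have a very irregular set of rational points. For a fixed input distribution the curve is the logarithm of an algebraic curve, and a theorem of Bombieri and Zannier [8], [9] gives finiteness. The optimal input distribution, however, is not algebraic in general. We show that it yields two coupled systems of algebraic equations, and that convexity of Gallager's function makes them transversal. This settles rank four and above. In rank three each system may consist of a single equation, and we prove a Diophantine lemma that uses both equations at once.

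## II. Preliminary

Except in Sect. V, $W$ is a channel with finite alphabets. The input distribution $P$ has support $S$, and $\mathcal T=\{(x,y):x\in S,\ W(y|x)>0\}$. Outputs that cannot be reached from $S$ are ignored. We write $P_{\rm RC}(n)$ for the average error probability of $\lceil e^{nR}\rceil$ independent codewords drawn from $P^n$, under maximum likelihood decoding with uniform tie breaking.

### A. Error Exponent

For $\rho\in[0,1]$ and $\eta=1/(1+\rho)$, let
$$
\alpha_y=\sum_xP(x)W(y|x)^\eta,\qquad E_0(\rho,P)=-\log\sum_y\alpha_y^{1+\rho},\qquad E_r(R)=\max_{\rho\in[0,1]}\{E_0(\rho,P)-\rho R\}.
$$
We call the maximizing $\rho$ the *slope*. Unless $E_0$ is linear in $\rho$, the map $\rho\mapsto R=\partial E_0/\partial\rho$ is a decreasing homeomorphism from $(0,1)$ onto $(R_{\rm crit},I(X;Y))$.

For $\rho>0$, the distribution $P$ maximizes $E_0(\rho,\cdot)$ if and only if
$$
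\sum_yW(y|x)^\eta\alpha_y^\rho\ \ge\ \sum_y\alpha_y^{1+\rho}\quad\text{for all }x,\text{ with equality for }x\in S \tag{1}
$$
[1, Theorem 5.6.5]. By strict convexity of $\sum_y\alpha_y^{1+\rho}$, all maximizers have the same vector $\alpha=\alpha(\rho)$.

### B. Lattice Rates

The random variable $Z(\eta)$ of [7] takes the values
$$
z_{xy}=\log\alpha_y-\eta\log W(y|x),\qquad (x,y)\in\mathcal T.
$$

**Definition 1** ([7]). Consider the additive group generated by $\log\frac{W(y|x')}{W(y|x)}$ for $(x,y),(x',y)\in\mathcal T$. The channel is *singular* on $S$ if this group is $\{0\}$, *$h$-lattice* on $S$ if it is $h\mathbb Z$ with $h>0$, and *nonlattice* on $S$ otherwise.

**Definition 2.** A number $\rho\in(0,1)$ is a *lattice slope* with span $h'>0$ if the differences $z_{xy}-z_{x'y'}$ generate $h'\mathbb Z$. The corresponding rate is a *lattice rate*.

Thus $R$ is a lattice rate when the pair $(W,R)$ is lattice in the sense of [7]. Taking $y=y'$ shows that a nonlattice channel has no lattice rates. Put
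$$
A_n(R)=n^{(1+\rho)/2}e^{nE_r(R)}P_{\rm RC}(n),\qquad g_h(u)=1-e^{-\frac{h\eta}{e^{h\eta}-1}u}\,\frac{1-e^{-h\eta u}}{h\eta u}.
$$

**Proposition 1** ([7, Theorem 2]). *Let $W$ be $h$-lattice. There is a positive continuous function $K$ on $(R_{\rm crit},I(X;Y))$ such that $A_n(R)\to K(R)$ if $R$ is not a lattice rate. At a lattice rate with span $h'$,*
$$
A_n(R)=\frac{K(R)}{\bar\psi}\,\mathrm E\Big[\psi\big(n\theta-\tfrac12\log n+\theta_0-\kappa V^2\big)\Big]+o(1).
$$
*Here $\psi(x)=h'\sum_{j\in\mathbb Z}e^{-\rho(x+jh')}g_h(e^{x+jh'})$, $\bar\psi$ is its mean over a period, $V$ is standard normal, and $\theta,\theta_0,\kappa$ are real constants.*

We do not use the values of these constants. (In the notation of [7], the derivation there gives $\theta=a'+R$ and a factor $1/\mu_2$ in $\kappa$. The printed formula omits the $R$ and this factor.) Non-convergence at lattice rates is asserted in [7]. Appendix D proves it in the following form.

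**Proposition 2.** *At a lattice rate of an $h$-lattice channel, the limit points of $A_n(R)/K(R)$ form a closed interval that has $1$ in its interior and lies in $[1-h'^2/6,\ 1+h'^2/6]$.*

### C. Rank

Let $\rho$ range over an open interval $J\subset(0,1)$, with $S$ fixed and $P$ possibly depending on $\rho$.

**Definition 3.** Let $\mathcal D$ be the $\mathbb Q$-vector space spanned by the *functions* $\rho\mapsto z_{xy}-z_{x'y'}$ on $J$. The *rank* is $r=\dim_{\mathbb Q}\mathcal D$.

If $W$ is $h$-lattice on $S$, write $W(y|x)=c_ye^{hk(x,y)}$ on $\mathcal T$, with integers $k(x,y)\ge0$. In the singular case use the same notation with $h=0$ and $k=0$. Then
$$
z_{xy}=\log F_y-k(x,y)\log t,\qquad t=e^{h\eta},\qquad F_y=\sum_{x:(x,y)\in\mathcal T}P(x)\,t^{k(x,y)}=c_y^{-\eta}\alpha_y. \tag{2}
$$
Fix an output $y_0$. The differences $z_{xy}-z_{x'y'}$ generate the same group as $\log t$ and the $\log(F_y/F_{y_0})$.

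## III. Lattice Rates for a Fixed Input Distribution

Fix $P$ and take $J=(0,1)$. For a singular channel $z_{xy}$ does not depend on $\rho$, so only $h$-lattice channels are of interest. For them each $F_y$ is a polynomial in $t$, and $r$ is the rank of the multiplicative group of rational functions generated by $t$ and the $F_y/F_{y_0}$.

**Theorem 1.** *Let $P$ be fixed and let $W$ be $h$-lattice. The set of lattice rates in $(R_{\rm crit},I(X;Y))$ is*

1. *the whole interval if $r=1$,*
2. *countable and dense if $r=2$,*
3. *finite, possibly empty, if $r\ge3$.*

*If $r\ge2$, the function $R\mapsto\limsup_nA_n(R)$ is discontinuous exactly at the lattice rates.*

The proof is in Appendix C. In rank two the upper limit behaves like Thomae's function, with a spike above the continuous curve $K$ at each point of a dense set. By Proposition 2 the spikes are small when the span is small.

**Example 1** (binary-input symmetric channels). Here the uniform input is optimal at all rates. Suppose the channel is $h$-lattice and the absolute log-likelihood ratio takes $s$ distinct values in $h\mathbb Z_{\ge0}\cup\{\infty\}$. Then $r=s$.

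Indeed, the value $kh$ gives the polynomial $F^{(k)}=(1+t^k)/2$, and $\infty$ gives $F^{(\infty)}=1/2$. Suppose $t^m\prod_k(F^{(k)})^{n_k}=1$ with $\sum_kn_k=0$. If $n_k\ne0$ for some finite $k\ge1$, the largest such $k$ produces a zero or pole at $e^{\mathrm i\pi/k}$. So all these $n_k$ vanish, and then $m=n_\infty=n_0=0$.

Thus the binary symmetric channel is in case 1, and adding erasures moves it to case 2. The finite set in case 3 can be nonempty. Take the values $h,4h,\infty$ with $e^h=3/2$. The real root $t=1.3247\ldots$ of $1+t=t^3$ also satisfies $1+t^4=t^5$, which gives a lattice slope $\rho\approx0.44$.

**Example 2** (asymmetric binary erasure channel). Let the two inputs have erasure probabilities $0<e_0<e_1<1$. The polynomials are $P(0)$, $P(1)$ and $P(0)+P(1)t$. So $r=2$ for the uniform input, and $r=3$ for every other input of full support. This channel is listed in [6, Table I] as strongly nonlattice apart from special parameters. With the uniform input, every choice of $(e_0,e_1)$ is special at a dense set of rates.

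## IV. Lattice Rates for Optimal Input Distributions

Now let $P$ maximize $E_0(\rho,\cdot)$. Since $\alpha(\rho)$ is unique, whether $\rho$ is a lattice slope depends only on $\rho$ and $S$.

A *branch* is a pair $(S,J)$, with $J\subset(0,1)$ an open interval, such that $\alpha$ is analytic on $J$ and a maximizer with support $S$ exists at every $\rho\in J$. For each $S$, the slopes having a maximizer with support $S$ form a finite union of points and branches, by Fact 1 in Appendix A. The next theorem is the main result of this paper.

**Theorem 2.** *Let $(S,J)$ be a branch of a DMC, with rank $r$. If $W$ is $h$-lattice on $S$, the set of lattice slopes in $J$ is*

1. *all of $J$ if $r=1$,*
2. *countable and dense if $r=2$,*
3. *finite if $r\ge3$, unless*
$$
\mathcal D=\mathrm{span}_{\mathbb Q}\Big\{h,\ \frac h\rho,\ \frac h{1+\rho}\Big\}, \tag{3}
$$
*in which case it is $J\cap\mathbb Q$.*

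*If $W$ is singular on $S$, the set is finite when $r\ge3$. When $r\le2$ it is finite, cofinite, or countable and dense.*

We outline the proof in Sect. VI and give it in full in Appendices B and C. We do not give an explicit bound on the finite sets.

To pass from slopes to rates, let $C$ be the capacity and $E_r^*(R)=\max_{\rho,P}\{E_0(\rho,P)-\rho R\}$. Let $R^*_{\rm crit}$ be the largest rate at which $\rho=1$ is optimal. Let $\mathcal L^*$ be the set of $R\in(R^*_{\rm crit},C)$ for which some maximizer $(\rho,P)$ makes $Z(\eta)$ lattice.

**Theorem 3.** *For every DMC, finitely many points cut $(R^*_{\rm crit},C)$ into open intervals, on each of which $\mathcal L^*$ is empty, countable and dense, or the whole interval.*

In particular, $\mathcal L^*$ has only finitely many isolated points.

**Example 3** (Z-channel). Let $W(0|0)=1$ and $W(0|1)=e^{-h}\in(0,1)$. Both inputs are always used, and $Z(\eta)$ takes the values $\log\alpha_0$, $\log\alpha_0+\eta h$ and $\log P(1)$. Condition (1) gives $(\alpha_0/P(1))^\rho=(1-e^{-h})/(1-e^{-\eta h})$. Hence $\rho$ is a lattice slope if and only if
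$$
\frac{\log(1-e^{-h})-\log(1-e^{-\eta h})}{h-\eta h}\in\mathbb Q.
$$
This is the slope of a chord of a strictly concave function, so it is strictly monotone in $\eta$. The maximizer $P$ is unique, so each $\rho\in(0,1)$ serves at most one rate. By the proof of Theorem 3, $\mathcal L^*$ is countable and dense in $(R^*_{\rm crit},C)$.

**Example 4** (the exception occurs). The sender chooses a band $j\in\{1,2\}$ and a bit. Band $s$ is active with probability $\pi_s$, where $\pi_1+\pi_2=1$ and $\pi_1/\pi_2=2^{1/6}$. The receiver sees $s$ together with the sent bit if $s=j$, or with a fair random bit if $s\ne j$. Use this channel in parallel with a binary erasure channel of erasure probability $1/2$.

Appendix D shows that the slopes $\rho\in(1/2,1)$ correspond bijectively to an interval of rates, that the optimal input is unique, and that (3) holds with $h=\log2$. On this interval $A_n(R)$, taken with the optimal input, converges if and only if $\mathrm dE_r^*/\mathrm dR$ is irrational.

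## V. Channels with Infinite Alphabets

The results above do not follow from analytic dependence on $\rho$ alone. For general alphabets put $Z(\eta)=\log\mathrm E_{X'}[(W(Y|X')/W(Y|X))^\eta]$, where $X'$ is an independent copy of $X$.

**Theorem 4.** *For every countable $\mathcal E\subset(0,1)$ there is a $(\log2)$-lattice channel with uniform input on $\mathbb R/\mathbb Z$ whose set of lattice slopes is exactly $\mathcal E$.*

*Proof.* The output is $(j,X+U_j)$, with $j$ uniform on $\{0,1,2\}$ and $U_0$ uniform on the circle. For $j=1,2$, the density of $U_j$ is proportional to $2^{-k}$ on disjoint sets of measure $f_{j,k}>0$, $k\ge0$, and is zero elsewhere. Put $z=2^{-\eta}$ and $F_j(z)=\sum_kf_{j,k}z^k$. The values of $Z(\eta)$ are $0$ and $\log F_j(z)-k\log z$. So $\rho$ is a lattice slope if and only if $F_1(z),F_2(z)\in z^{\mathbb Q}$.

For distinct $z_1,z_2,\ldots\in(0,1)$ and $|\epsilon_i|\le8^{-i}$, consider
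$$
F(z)=\sum_{k\ge0}4^{-k-1}z^k+\sum_{i\ge1}\epsilon_i\prod_{l<i}(z-z_l).
$$
The second sum changes the coefficient of $z^k$ by at most $\sum_{i>k}8^{-i}2^{i-1}=\frac23\,4^{-k-1}$. Hence the coefficients are positive and sum to less than one. The value $F(z_i)$ depends only on $\epsilon_1,\ldots,\epsilon_i$, and it is a nonconstant affine function of $\epsilon_i$. Choosing the $\epsilon_i$ in order, we can therefore prescribe for each $i$ whether $F(z_i)\in z_i^{\mathbb Q}$.

Choose $F_1$ in this way with $F_1(z)\in z^{\mathbb Q}$ on $\mathcal E$. As $F_1$ is analytic and is not a power of $z$, the set $\mathcal E_1\supset\mathcal E$ of all slopes with this property is countable. Then choose $F_2$ with $F_2(z)\in z^{\mathbb Q}$ on $\mathcal E$ and $F_2(z)\notin z^{\mathbb Q}$ on $\mathcal E_1\setminus\mathcal E$. ∎

## VI. Proof Outline of Theorem 2

The functions $z_{xy}-z_{x'y'}$ generate a free abelian group of rank $r$. Choose a basis $\ell=(\ell_1,\ldots,\ell_r)$. In the $h$-lattice case choose it so that $\log t=N\ell_1$ for an integer $N\ge1$, and put $\beta=e^{h/N}$. Define two curves in $(\mathbb C^*)^r$ by
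$$
p_j=e^{\ell_j},\qquad q_j=e^{\rho\ell_j}.
$$
For integer vectors we write $p^\gamma=\prod_jp_j^{\gamma_j}$, and for a scalar $\xi$ we write $\xi^{\mathbf m}=(\xi^{m_1},\ldots,\xi^{m_r})$. There are vectors $\gamma_y\in\mathbb Z^r$, with $\gamma_{y_0}=0$, such that
$$
F_y/F_{y_0}=p^{\gamma_y},\qquad (F_y/F_{y_0})^\rho=q^{\gamma_y}.
$$
In the $h$-lattice case we also have $t=p_1^N$ and $p_1q_1=\beta$.

A slope is lattice exactly when $\ell(\rho)=\lambda\mathbf m$ for some $\lambda>0$ and nonzero $\mathbf m\in\mathbb Z^r$. In that case
$$
p(\rho)=\xi^{\mathbf m},\qquad q(\rho)=\zeta^{\mathbf m},\qquad\text{where }\xi=e^\lambda>1,\ \zeta=e^{\rho\lambda}>1. \tag{4}
$$

Let $\mathcal V_p$ and $\mathcal V_q$ be the Zariski closures of $p(J)$ and $q(J)$. They are irreducible because the curves are analytic. The definition of $F$ constrains $p$, and condition (1) constrains $q$. The first lemma says that the two sets of constraints are complementary.

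**Lemma 1.** *On a branch, $\operatorname{codim}\mathcal V_p+\operatorname{codim}\mathcal V_q$ is at least $r-1$ in the $h$-lattice case and at least $r$ in the singular case.*

The second lemma is the Bombieri–Zannier theorem with complex coefficients allowed. Transfers of this kind are studied in [10]; we include a direct proof.

**Lemma 2.** *Let $\mathcal V\subset(\mathbb C^*)^r$ be an algebraic set of codimension at least two. There is a finite set $\mathcal G\subset\mathbb Z^r\setminus\{0\}$ such that, if $\xi^{\mathbf m}\in\mathcal V$ and $\xi$ is not a root of unity, then $\mathbf m$ is orthogonal to an element of $\mathcal G$.*

For $r\ge3$ these lemmas give finiteness except when $r=3$ and both varieties are surfaces. One surface alone does not restrict $\mathbf m$, since its equation can in general be solved for $\xi$. We use the coupling $p_1q_1=\beta$ instead.

**Lemma 3.** *Let $f,\tilde f\in\mathbb C[x_1^{\pm1},x_2^{\pm1},x_3^{\pm1}]$, and suppose that neither vanishes identically on a plane $x_1=c$, $c\in\mathbb C^*$. Let $\beta\in\mathbb C^*$ not be a root of unity. There is a nonzero homogeneous polynomial $H$ with rational coefficients such that $H(\mathbf m)=0$ for every $\mathbf m\in\mathbb Z^3$ with $m_1>0$ for which*
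$$
f(\xi^{\mathbf m})=\tilde f(\zeta^{\mathbf m})=0,\qquad(\xi\zeta)^{m_1}=\beta \tag{5}
$$
*has a solution $\xi,\zeta\in\mathbb C^*$.*

The proof compares upper and lower bounds on heights, a method that goes back to Bombieri, Masser and Zannier [11]. Here the two equations produce two numbers of height $O(1/D)$ in one field of degree $O(D)$. For large $D$ they must be multiplicatively dependent.

By Lemma 3, infinitely many lattice slopes force $(\ell_1:\ell_2:\ell_3)$ to move on an algebraic curve. Ax's theorem on the exponential function then leaves only (3).

## Appendix A: Results Used from the Literature

"Definable" means definable, with real parameters, in the ordered real field with the exponential function.

**Fact 1** (Wilkie [12]; van den Dries and Miller [13]). A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is, after finitely many points are removed, analytic and either constant or strictly monotone on each remaining interval.

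The functions $\alpha(\rho)$ and $\ell(\rho)$ are definable. It follows that a polynomial in $\ell_1,\ldots,\ell_r$ either vanishes identically on $J$ or has finitely many zeros there.

**Fact 2** (Bombieri and Zannier [8, Appendix]; [9, Theorem 4.1]). Let $f_1,f_2\in\overline{\mathbb Q}[x_1,\ldots,x_r]$ be coprime. There is a constant $B$ such that, if $f_1(\xi^{\mathbf m})=f_2(\xi^{\mathbf m})=0$ and $\xi\in\mathbb C^*$ is not a root of unity, then $\mathbf m$ is orthogonal to a nonzero integer vector of norm at most $B$.

**Fact 3** (Evertse, Schlickewei and Schmidt [14, Theorem 1.1]). Let $a_1,\ldots,a_k\in\mathbb C^*$, and let $G\subset(\mathbb C^*)^k$ be a subgroup of finite rank $s$, not necessarily finitely generated. The equation $\sum_ja_jx_j=1$ has at most $\exp((6k)^{3k}(s+1))$ solutions in $G$ with no vanishing subsum.

**Fact 4** (Amoroso and David [15]). Let $\mathrm{ht}$ be the absolute logarithmic Weil height. There are absolute constants $c,c'>0$ such that multiplicatively independent algebraic numbers $\tau,\tilde\tau$ satisfy
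$$
\mathrm{ht}(\tau)\,\mathrm{ht}(\tilde\tau)\ge c\,d^{-1}(\log3d)^{-c'},\qquad d=[\mathbb Q(\tau,\tilde\tau):\mathbb Q].
$$

**Fact 5** (Ax [16, Theorem 3]). Let $y_1,\ldots,y_k$, $k\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\ldots,y_k,e^{y_1},\ldots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $T(t)$ be the matrix with rows indexed by $S$, entries $t^{k(x,y)}$ on $\mathcal T$, and zeros elsewhere. Let $\Delta(t)$ be the matrix of differences of its rows. Choose $\rho_0\in J$ at which the rank of $T(t)$ attains its maximum $s$ over $J$. The following Laurent polynomial equations, with real coefficients, hold throughout $J$.

- (A) All $(s+1)$-minors of $T(p_1^N)$, with the row $(p^{\gamma_y})_y$ appended, vanish. This is because $F$ is a convex combination of the rows of $T(t)$.
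- (B) $\Delta\big((\beta/q_1)^N\big)\,(c_yq^{\gamma_y})_y=0$. This follows from (1), because $W(y|x)^\eta\alpha_y^\rho=t^{k(x,y)}c_yF_y^\rho$ on $\mathcal T$.

In the singular case $T$ and $\Delta$ are constant matrices.

Let $\mathcal K_p,\mathcal K_q\subset\mathbb R^r$ be the kernels of the Jacobians of (A) at $p(\rho_0)$ and of (B) at $q(\rho_0)$, both in logarithmic coordinates. The dimension of an irreducible variety is at most that of any of its tangent spaces. So $\dim\mathcal V_p\le\dim\mathcal K_p$ and $\dim\mathcal V_q\le\dim\mathcal K_q$.

Let $v\in\mathcal K_p\cap\mathcal K_q$, and in the $h$-lattice case assume $v_1=0$. We show that $v=0$. Put $\delta_y=\langle\gamma_y,v\rangle$, and let $U$ be the row space of $\Delta$ at $\rho_0$. Moving in direction $v$ changes neither $T$ nor $\Delta$.

The minors in (A) that contain the appended row are linear in it, and $T$ has rank exactly $s$. So $(F_y\delta_y)_y$ lies in the row space of $T$, which is $\mathbb RF+U$. Hence $(F_y(\delta_y-\mu))_y\in U$ for some real $\mu$. By (B) and its derivative, $(c_yF_y^\rho)_y$ and $(c_yF_y^\rho\delta_y)_y$ are both orthogonal to $U$. Therefore
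$$
\sum_yc_yF_y^{1+\rho}(\delta_y-\mu)^2=0,
$$
and every $\delta_y$ equals $\delta_{y_0}=0$. The $\gamma_y$, together with $(1,0,\ldots,0)$ in the $h$-lattice case, span $\mathbb R^r$. So $v=0$.

Thus $\dim\mathcal K_p+\dim\mathcal K_q$ is at most $r+1$ in the $h$-lattice case and at most $r$ in the singular case. ∎

*Proof of Lemma 2.* The Zariski closure of the algebraic points of $\mathcal V$ is defined over $\overline{\mathbb Q}$ and has codimension at least two. So two coprime polynomials over $\overline{\mathbb Q}$ vanish on it, and Fact 2 covers all algebraic $\xi$.

Let $\xi$ be transcendental. For each $i$, the projection of $\mathcal V$ that omits $x_i$ is not dense. So there is a nonzero polynomial $f_i$ that vanishes on $\mathcal V$ and does not involve $x_i$. Let $\mathbb K$ be the field generated by the coefficients of $f_1,\ldots,f_r$, and fix a normal projective variety over $\mathbb Q$ with function field $\mathbb K$. Let $\mathcal G_0$ be the set of differences of two distinct exponent vectors of the same $f_i$. We may assume that $\mathbf m$ is orthogonal to no element of $\mathcal G_0$.

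Then $f_1(X^{\mathbf m})$ is not the zero polynomial, so $\xi$ is algebraic over $\mathbb K$. Its monic minimal polynomial has a transcendental coefficient, which has a pole along some prime divisor. Hence some extension $w$ to $\mathbb K(\xi)$ of the valuation of this divisor has $w(\xi)\ne0$.

Two terms of the vanishing sum $f_1(\xi^{\mathbf m})$ have equal valuation. This gives $w(\xi)\langle\gamma,\mathbf m\rangle=\mu$, where $\gamma\in\mathcal G_0$ and $\mu$ is the valuation of a ratio of two coefficients. Choose $i$ such that the $i$th coordinate of $\gamma$ is nonzero. Applying the same argument to $f_i$ gives $w(\xi)\langle\gamma',\mathbf m\rangle=\mu'$, where $\gamma'\in\mathcal G_0$ has $i$th coordinate zero.

The integers $\mu,\mu'$ are nonzero. They lie in a fixed finite set, because each coefficient has finitely many zeros and poles. So $\mu'\gamma-\mu\gamma'$ is a nonzero vector from a fixed finite set, and it is orthogonal to $\mathbf m$. ∎

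*Proof of Lemma 3.* By including linear factors in $H$, we may assume that $\mathbf m$ is not orthogonal to the difference of two distinct exponent vectors of $f$, or of $\tilde f$. Then $f(X^{\mathbf m})$ has the same nonzero coefficients as $f$, and likewise for $\tilde f$.

**Step 1: Reduction to algebraic numbers.** Write $f=\sum_\nu f_\nu(x_1)x_2^{\nu_2}x_3^{\nu_3}$. The $f_\nu$ have no common zero in $\mathbb C^*$, so $\sum_\nu B_\nu f_\nu=1$ for some Laurent polynomials $B_\nu(x_1)$. The same holds for $\tilde f$. Let $\mathcal R$ be the $\overline{\mathbb Q}$-algebra generated by $\beta^{\pm1}$, the nonzero coefficients of $f,\tilde f$ and their inverses, and the coefficients in these two identities.

There is a $\overline{\mathbb Q}$-homomorphism $\varphi:\mathcal R\to\overline{\mathbb Q}$ for which $\varphi(\beta)$ is not a root of unity. If $\beta$ is algebraic, any homomorphism will do. Otherwise $\beta$ is a nonconstant function on $\operatorname{Spec}\mathcal R$ and takes all but finitely many values.

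For a solution of (5), the numbers $\xi^{\pm1},\zeta^{\pm1}$ are integral over $\mathcal R$. So $\varphi$ extends to them and gives a solution of the specialized system with the same $\mathbf m$. The exponent vectors and the hypotheses are preserved. We may therefore assume that $\beta$ and all coefficients lie in a number field $\mathbb K$. Then $\xi$ and $\zeta$ are algebraic. Implied constants below depend only on $f,\tilde f,\beta$ and $\mathbb K$.

**Step 2: Two numbers of small height.** Put $u=\xi^{m_1}$ and $\tilde u=\zeta^{m_1}=\beta/u$. They generate the same field $\mathbb L$ over $\mathbb K$. Let $D=[\mathbb L:\mathbb K]$.

Partition the terms of $f(\xi^{\mathbf m})$ into minimal vanishing subsums. If each subsum involved only one $\nu$, all $f_\nu(u)$ would vanish, contrary to the hypothesis. So one minimal vanishing subsum has the form
$$
\sum_{j=0}^kb_j\,\xi^{\langle\gamma^{(j)},\mathbf m\rangle}=0,
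$$
where the $b_jx^{\gamma^{(j)}}$ are terms of $f$ and the last two coordinates of $\gamma:=\gamma^{(1)}-\gamma^{(0)}$ are not both zero.

Let $e$ be the greatest common divisor of $m_1$ and the $\langle\gamma^{(j)}-\gamma^{(0)},\mathbf m\rangle$. Put $\tau=\xi^e$ and $n_j=\langle\gamma^{(j)}-\gamma^{(0)},\mathbf m\rangle/e$. Then
$$
\sum_{j=1}^k(-b_j/b_0)\,\tau^{n_j}=1, \tag{6}
$$
no subsum vanishes, and $n_1,\ldots,n_k$ are distinct and nonzero. We claim that
$$
\mathrm{ht}(\tau)=O(1/D),\qquad[\mathbb L(\tau):\mathbb L]=O(1). \tag{7}
$$

By Gauss's lemma and Landau's inequality, the heights of the nonzero roots of $\sum_{j=0}^kb_jX^{n_j}$ sum to at most $\mathrm{ht}(b_0:\cdots:b_k)+\frac12\log(k+1)$, which is $O(1)$. Since $u=\tau^{m_1/e}$, the number $\tau$ has at least $D$ conjugates over $\mathbb K$. They are all roots and have equal height. This proves the first bound.

An automorphism $\sigma$ of $\overline{\mathbb Q}$ over $\mathbb L$ fixes $u$, so $\sigma\tau=\omega\tau$ with $\omega^{m_1/e}=1$. Applying $\sigma$ to (6) shows that $(\omega^{n_j})_j$ solves
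$$
\sum_{j=1}^k(-b_j\tau^{n_j}/b_0)\,x_j=1
$$
in roots of unity, with no vanishing subsum. Fact 3 with rank zero bounds the number of such solutions independently of the coefficients. Since $\gcd(m_1/e,n_1,\ldots,n_k)=1$, each solution determines $\omega$. This proves the second bound.

In the same way, $\tilde f$ gives a positive power $\tilde\tau$ of $\zeta$ that satisfies (7), and a vector $\tilde\gamma$.

**Step 3: A group of finite rank.** Suppose that $\tau,\tilde\tau$ are multiplicatively independent. By (7) they generate a field of degree $O(D)$, and $\mathrm{ht}(\tau)\,\mathrm{ht}(\tilde\tau)=O(D^{-2})$. Fact 4 then gives $D=O(1)$. So $\tau$ has bounded degree and height, and by Northcott's theorem it lies in a fixed finite set $\mathcal F\subset\overline{\mathbb Q}^*$.

Suppose instead that they are dependent. Then $u^i\tilde u^j=1$ for some integers $(i,j)\ne(0,0)$, that is, $u^{i-j}=\beta^{-j}$. Here $i\ne j$, because $\beta$ is not a root of unity.

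Let $G$ be the group of all numbers having a positive power in the group generated by $\beta$ and $\mathcal F$. It has finite rank and does not depend on $\mathbf m$. In both cases $\xi,\zeta\in G$.

**Step 4: Finitely many conics.** There are finitely many choices of $(b_0,\ldots,b_k)$. Fact 3, applied to (6) with the group $G^k$, shows that $\xi^{\langle\gamma,\mathbf m\rangle}=\tau^{n_1}$ lies in a fixed finite set. The same holds for $\zeta^{\langle\tilde\gamma,\mathbf m\rangle}$.

Fix a homomorphism $w:G\to\mathbb Q$ with $w(\beta)=1$. Then
$$
w(\xi)\langle\gamma,\mathbf m\rangle=\mu,\qquad w(\zeta)\langle\tilde\gamma,\mathbf m\rangle=\tilde\mu,\qquad m_1\big(w(\xi)+w(\zeta)\big)=1,
$$
with $\mu,\tilde\mu$ in a fixed finite subset of $\mathbb Q$. Eliminating $w(\xi)$ and $w(\zeta)$ gives
$$
\langle\gamma,\mathbf m\rangle\langle\tilde\gamma,\mathbf m\rangle-m_1\big(\mu\langle\tilde\gamma,\mathbf m\rangle+\tilde\mu\langle\gamma,\mathbf m\rangle\big)=0.
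$$
This quadratic form is nonzero, because its restriction to $m_1=0$ is a product of two nonzero linear forms. Only finitely many such forms arise, and we include them all as factors of $H$. ∎

## Appendix C: Proofs of Theorems 1–3

We use the notation of Sect. VI and begin with an observation.

$(*)$ *If $\mathcal V_p$ or $\mathcal V_q$ has codimension at least two, there are finitely many lattice slopes.*

Indeed, by (4) and Lemma 2, each lattice slope is a zero of $\langle\gamma,\ell\rangle$ for one of finitely many nonzero $\gamma\in\mathbb Z^r$. These functions are not identically zero because $\ell$ is a basis. By Fact 1 each has finitely many zeros.

*Proof of Theorem 2.* First let $W$ be singular on $S$. If $r\ge3$, Lemma 1 and $(*)$ give finiteness. If $r=0$ there is no lattice slope. If $r=1$ every slope is lattice except the finitely many zeros of $\ell_1$. If $r=2$, a slope other than these zeros is lattice if and only if $\ell_2/\ell_1$ is rational there. This ratio is either an irrational constant or is constant on no subinterval. In the second case the lattice slopes are countable and dense.

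Now let $W$ be $h$-lattice on $S$. Then $\ell_1=h\eta/N>0$. Put $a_j=\ell_j/\ell_1$, so that a slope is lattice exactly when all $a_j$ are rational there. This settles $r=1$.

Let $r=2$. If $a_2$ were constant, it would be irrational. Distinct real powers of a nonconstant positive continuous function are linearly independent, so both $p=(p_1,p_1^{a_2})$ and $q=(q_1,q_1^{a_2})$ would be Zariski dense. This contradicts Lemma 1. So $a_2$ is analytic and nonconstant, and it is rational on a countable dense set.

If $r\ge4$, Lemma 1 and $(*)$ give finiteness.

Finally let $r=3$, and assume that there are infinitely many lattice slopes. By Lemma 1 and $(*)$, both $\mathcal V_p$ and $\mathcal V_q$ are irreducible surfaces. Let $f,\tilde f$ be their irreducible equations. Neither surface is a plane $x_1=c$, since $p_1$ and $q_1$ are nonconstant. So Lemma 3 applies to (4), and $H(\ell)$ vanishes at every lattice slope. Therefore $H(1,a_2,a_3)=0$ on all of $J$. Writing $\operatorname{td}$ for the transcendence degree over $\mathbb C$ and using $p_1q_1=\beta$, we have
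$$
\operatorname{td}\mathbb C(a_2,a_3)\le1,\qquad\operatorname{td}\mathbb C(p)=\operatorname{td}\mathbb C(q)=2,\qquad\operatorname{td}\mathbb C(p,q)\le3. \tag{8}
$$

By a *form* we mean a rational linear combination of $1,a_2,a_3$. A form whose coefficients are not all zero does not vanish identically, because $\ell$ is a basis. Every form is rational at lattice slopes, and $\mathcal D$ consists of the forms multiplied by $h\eta$.

The five functions $\ell_1,\ell_2,\ell_3,\rho\ell_2,\rho\ell_3$ lie in $\mathbb C(\eta,a_2,a_3)$, and their exponentials lie in $\mathbb C(p,q)$. By (8) the total transcendence degree is at most five. Fact 5 therefore gives a nontrivial rational relation modulo constants. Since $\rho\eta=1-\eta$, it can be written as
$$
\eta L+n_2a_2+n_3a_3=c,
$$
where $L$ is a form, $n_2,n_3\in\mathbb Q$, $c\in\mathbb R$, and $(L,n_2,n_3)\ne0$. If $L$ were zero, evaluation at a lattice slope would give $c\in\mathbb Q$, and a nonzero form would vanish identically. So $L\ne0$ and $\eta\in\mathbb C(a_2,a_3)$.

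It now follows from (8) that $\operatorname{td}\mathbb C(\ell,p)\le3$ and $\operatorname{td}\mathbb C(\rho\ell,q)\le3$. Fact 5, applied to each of the triples $\ell$ and $\rho\ell$, gives nonzero forms $L_1,L_2$ and real constants $\mu_1,\mu_2$ with
$$
\eta L_1=\mu_1,\qquad(1-\eta)L_2=\mu_2. \tag{9}
$$
The constants are nonzero because the forms are.

Let $\eta'\ne\eta''$ come from two lattice slopes. By (9), $s_1=\eta''/\eta'$ and $s_2=(1-\eta'')/(1-\eta')$ are rational. They are distinct, since they lie on opposite sides of $1$. From $s_1\eta'+s_2(1-\eta')=1$ we get $\eta'\in\mathbb Q$, and hence $\mu_1,\mu_2\in\mathbb Q$.

Thus $\mathcal D$ contains $h\eta$, $h\eta L_1=\mu_1h$ and $h\eta L_2=\mu_2h/\rho$. These three functions are independent, which proves (3). Conversely, under (3) a slope is lattice exactly when $1$, $1/\rho$ and $1/(1+\rho)$ have rational ratios, that is, when $\rho\in\mathbb Q$. ∎

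*Proof of Theorem 1.* For fixed $P$, each $p_j$ is a rational function of $t$ by (2). So $\mathcal V_p$ is a curve and has codimension $r-1$. If $r\ge3$, $(*)$ gives finiteness. The cases $r=1,2$ are proved as above, with this value of the codimension in place of Lemma 1.

Let $r\ge2$ and $\bar A=\limsup_nA_n$. We claim that $\bar A(R')\to K(R)$ as $R'\to R$ with $R'\ne R$. For $r\ge3$ this follows from finiteness and Proposition 1.

For $r=2$, the span at a lattice rate is $\ell_1/d\le h/d$, where $d$ is the denominator of $a_2$. Since $a_2$ is analytic and nonconstant, each denominator occurs finitely often on a compact interval. So the spans tend to zero along lattice rates $R'\to R$, and Propositions 1 and 2 give the claim.

By the same propositions, $\bar A(R)>K(R)$ at lattice rates and $\bar A(R)=K(R)$ elsewhere. ∎

*Proof of Theorem 3.* A finite union of sets with the stated structure has the same structure. So it suffices to consider maximizers with one fixed support $S$.

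Let $\mathcal M$ be the set of pairs $(R,\rho)$ with $R\in(R^*_{\rm crit},C)$ such that $(\rho,P)$ attains $E_r^*(R)$ for some $P$ with support $S$. This set is definable. For each of its points, $0<\rho<1$ and $P$ maximizes $E_0(\rho,\cdot)$.

Adding the two optimality inequalities gives $(R-R')(\rho-\rho')\le0$ for any two points of $\mathcal M$. Hence only countably many rates have more than one slope, and by Fact 1 only finitely many do. Away from them, $\mathcal M$ is the graph of a definable function $\rho(R)$.

By Fact 1, finitely many further cuts leave intervals on which $\rho(R)$ is undefined, is constant, or is a homeomorphism onto a subinterval of one branch. In the first two cases either no rate or every rate of the interval is lattice for the support $S$. In the third case Theorem 2 applies, and we cut once more at its finitely many exceptional points. ∎

## Appendix D: Proofs of Proposition 2 and Example 4

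*Proof of Proposition 2.* Put $\delta=h\eta$ and $B=\delta/(e^\delta-1)$, so that $B+\delta=Be^\delta$. Then $g_h(u)=\delta^{-1}\int_B^{B+\delta}(1-e^{-vu})\,\mathrm dv$. For $0<\operatorname{Re}s<1$ it follows that
$$
\hat g(s):=\int_0^\infty u^{-s-1}g_h(u)\,\mathrm du=\frac{\Gamma(1-s)}{s(1+s)}\cdot\frac{B^{1+s}\,(e^{\delta(1+s)}-1)}{\delta}.
$$
The $k$th Fourier coefficient of $\psi$ is $\hat g(s_k)$, where $s_k=\rho+\mathrm i\omega_k$ and $\omega_k=2\pi k/h'$. Since $\delta=\log t\in h'\mathbb Z$, we have $e^{\delta(1+s_k)}=e^h$. So the continuous periodic function $\Phi(x)=\mathrm E[\psi(x-\kappa V^2)]/\bar\psi$ has Fourier coefficients
$$
\Phi_k=\frac{\Gamma(1-s_k)}{\Gamma(1-\rho)}\cdot\frac{\rho(1+\rho)}{s_k(1+s_k)}\cdot\frac{B^{\mathrm i\omega_k}}{\sqrt{1+2\mathrm i\kappa\omega_k}}.
$$
We have $\Phi_0=1$, and no $\Phi_k$ is zero because $\Gamma$ has no zeros. Hence $\min\Phi<1<\max\Phi$. Also $|\Gamma(1-s_k)|\le\Gamma(1-\rho)$, so $|\Phi_k|\le2/\omega_k^2$ for $k\ne0$. Summing gives $|\Phi-1|\le h'^2/6$.

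It remains to show that every tail of $n\theta-\frac12\log n$ is dense modulo $h'$. If $\theta/h'$ is rational, restrict $n$ to multiples of its denominator, along which $\log n$ diverges with increments tending to zero. If it is irrational, then for each $\epsilon>0$ there is an $L$ such that any $L$ consecutive multiples of $\theta$ are $\epsilon$-dense modulo $h'$. Over such a block $\log n$ changes by $o(1)$. So the limit points of $A_n/K$ fill $[\min\Phi,\max\Phi]$. ∎

*Verification of Example 4.* For the two-band channel, $h=\log2$, $t=2^\eta$, and $c_y=\pi_s/2$ for outputs in band $s$. Give band $j$ probability $P_j$ and make the bit uniform. Then
$$
F_s=1-P_s+P_st/2,\qquad F_1+F_2=1+t/2,\qquad e^{-E_0}=\pi_1F_1^{1+\rho}+\pi_2F_2^{1+\rho}.
$$
For an input in band $j$, the left side of (1) is $(t/2)\pi_jF_j^\rho+\pi_{3-j}F_{3-j}^\rho$. The two values agree exactly when $F_2/F_1=2^{1/(6\rho)}$.

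As $P_1$ increases from $1/2$ to $1$, the ratio $F_2/F_1$ increases from $1$ to $2^{\rho/(1+\rho)}$. So (1) holds with both bands in use for $\rho>1/2$, and with $P_1=1$ for $\rho\le1/2$.

The product of this input with the uniform input of the erasure channel satisfies (1) for the parallel channel. The $4\times4$ matrix $T(t)$ has eigenvalues $t,t,t+2,t-2$, all nonzero, and the erasure channel has independent rows. So $\alpha$ determines $P$, and the maximizer is unique.

For $\rho>1/2$, the differences of the values of $Z(\eta)$ generate the same group as $\eta\log2$, $(\log2)/(6\rho)$ and $\log2$. The last of these comes from the erasure channel. This is (3).

It remains to show that each of these slopes corresponds to exactly one rate. The function $E_0^*=\max_PE_0$ is continuously differentiable, by uniqueness of the maximizer. It is strictly concave on $(0,1/2)$, where $P$ is fixed. On $(1/2,1)$,
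$$
E_0^*(\rho)=-\log\pi_1+\rho\log\big(1+2^{1/(6\rho)}\big)-(1+\rho)\log\big(1+2^{\eta-1}\big)-\log\frac{1+2^{-\rho}}2.
$$
The second term has second derivative at most $(\log2)^2/(144\rho^3)\le(\log2)^2/18$. The third is concave, being minus the perspective of a convex function. The fourth has second derivative at most $-2(\log2)^2/9$. So $E_0^*$ is strictly concave on $(0,1)$, and $R=\mathrm dE_0^*/\mathrm d\rho$ is the required bijection, with $\mathrm dE_r^*/\mathrm dR=-\rho$. ∎
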